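# How Much Decay Can RWKV-7 Withstand?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strongly an RWKV-7 model can decay its state and still remember. Suppose that every decay factor is at most $W<1$. In RWKV-6, Gated DeltaNet and Kimi Delta Attention, this forces memory to fade. In RWKV-7 it does not, because the vector-valued in-context learning rate can refresh the state. We prove that a sufficiently large head can keep $m$ dimensions forever if and only if $W>W_m$, where $W_m$ is the root of $W-W^{2m+1}=1/4$ near 1. At the released head size of 64, our upper and lower bounds differ by at most one dimension for every $W$.

The same numbers are exact thresholds for state tracking, at any depth and width, on inputs that carry a periodic position tag. With bounded states, parity becomes possible above $W_1\approx0.8376$, all solvable groups above $W_2\approx0.9242$, and the $\mathsf{NC}^1$-complete $S_5$ word problem above $W_3\approx0.9504$. We find the threshold of every finite group. If states may grow without bound, all these thresholds collapse to $W_1$.

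## 1 Introduction

| Decay ceiling $W$ | Dimensions kept per head | Groups tracked, bounded states | Groups tracked, no bound |
|---|---|---|---|
| $W\le W_1\approx0.8376$ | 0 | none | none |
| $W_1<W\le W_2\approx0.9242$ | 1 | 2-groups | all |
| $W_2<W\le W_3\approx0.9504$ | 2 | solvable groups | all |
| $W_3<W\le W_4\approx0.9631$ | 3 | composition factors cyclic or $A_5$ | all |
| $W_m<W\le W_{m+1}$ | $m$ | $m(G)\le m$ (Definition 3) | all |

*Table 1: What RWKV-7 can do when no decay factor exceeds $W$. Every entry is exact. Groups are finite and nontrivial, and model size is unrestricted.*

Gated linear RNNs multiply their state by a decay factor at every token. This factor is commonly read as a memory horizon: a head with decay $0.99$ should remember for a few hundred tokens. Accordingly, constructions for unbounded state tracking switch the decay off. The RWKV-7 architecture of Peng et al. (2025) cannot quite do so, since each choice of weights keeps all decay factors below some $W<1$.

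Peng et al. impose a floor on the decay. We ask what its ceiling controls. The question has a nontrivial answer because RWKV-7 uses a learning rate that varies over both channels and time. This lets a head put back what the decay removes, much as dynamic RAM refreshes its leaking cells. The update has rank one, so all stored dimensions share a single refresh budget. We compute this budget and show that it decides which groups a whole network can track.

This paper contributes the following.

- The **permanent capacity of a head**: $m$ dimensions can be kept exactly when $W>W_m$, and any linear map can then be applied to them (Theorem 1). A head of size 64 keeps exactly 1 dimension at $W=0.9$, 14 at $W=0.99$, and 63 at $W=0.998$.
- The **exact decay threshold of every finite group** for tracking with bounded states (Theorem 3). The constructions use the constant decay $W$ and stay inside the released gate ranges. The impossibility result covers every depth, width and encoding of group elements by strings.
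- A **single threshold when states may grow**: memory fades exponentially for $W\le W_1$ (Theorem 2), and every finite automaton can be tracked for $W>W_1$ (Theorem 4).

## 2 Background

**Decay.** The transitions of RWKV-6, Gated DeltaNet (Yang et al., 2024) and Kimi Delta Attention (Kimi Team, 2025) have norm at most their largest decay factor. For RWKV-7, Peng et al. (2025, Theorem 1) show that each transition has its eigenvalues in $(-1,1)$, and that products are bounded when the learning rate does not depend on time.

**State Tracking.** The word problem of a non-solvable group is $\mathsf{NC}^1$-complete (Barrington, 1989), which has made it a standard test for sequence models (Merrill et al., 2024). Grazzi et al. (2025) and Siems et al. (2025, 2026) track groups with undamped reflections. Peng et al. simulate every finite automaton in four RWKV-7 layers, and Merrill et al. (2026) extend this to weighted automata. Peng et al. also give a variant with decay $1/2$. It lies below the architecture's floor and requires normalization to be exactly scale invariant. We keep the positive $\epsilon$ of the implemented normalization, so a vanishing state becomes unreadable.

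**Closest Work.** It is known that channel-wise gates can make transitions expansive. Siems et al. (2025) exhibit instability for RWKV-7 with a doubled learning rate, and Lin et al. (2026) observe overflow in a trained model. Zhang et al. (2026) and Flash-GDN2 (2026) study and constrain the similar erase gate of Gated DeltaNet-2 (Hatamizadeh et al., 2026). We claim no priority for expansion itself. Our subject is how much memory and computation it can sustain against decay.

Li et al. (2026) also consider bounded stacks with a readout margin. They prove that strictly stable gradient updates on convex losses track no nontrivial group. Theorem 3 shows exactly where this conclusion stops holding for RWKV-7, whose eigenvalues are also strictly stable. Nowak et al. (2026) analyze finite-precision stacks through wreath products.

Our constructions borrow the token buffer and the delayed processing of blocks from Peng et al., and the group coordinates from Krasner and Kaloujnine (1951). Our impossibility proof adapts the principle of Krohn and Rhodes (1965) that a simple group cannot be divided among the levels of a cascade. It uses the minimal idempotents of topological dynamics (Ellis, 1969).

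## 3 Architecture

Vectors are rows. A head of size $d$ has a state $S_t\in\mathbb R^{d\times d}$, initially zero, and computes

$$S_t=S_{t-1}A_t+v_t^T\tilde k_t,\qquad A_t=\mathrm{diag}(w_t)-\hat\kappa_t^T(a_t\odot\hat\kappa_t).$$

Here $a_t\in(0,1)^d$ and $w_t\in(u,1)^d$, where $u=\exp(-e^{-1/2})\approx0.545$. The head outputs the normalized readout $r_tS_t^T$.

A *model* is the network of Peng et al. (2025, Section 4), with any depth, width, head size and low-rank dimensions, evaluated in exact real arithmetic. As in the implementation, layer and head normalizations divide by $\sqrt{\mathrm{Var}+\epsilon}$, and key normalization divides by $\max(\|\kappa\|,\epsilon)$. Each $\epsilon$ is a fixed number in $(0,1)$.

Fix $W\in(u,1)$. A transition is *admissible* if $w\in(u,W]^d$, $a\in(0,1)^d$ and $\|\hat\kappa\|\le1$. It is *uniform* if moreover $w=W\mathbf 1$ and $\|\hat\kappa\|=1$. A model *has ceiling $W$* if its transitions are admissible on all inputs. Put

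$$R=\Big(1-\frac1{4W}\Big)^{-1/2},\qquad K(W)=\frac{\log R}{\log(1/W)}.$$

For $m\ge1$, the function $W-W^{2m+1}$ is concave, exceeds $1/4$ at $u$, and vanishes at 1. It therefore equals $1/4$ at a unique $W_m\in(u,1)$, and

$$W>W_m\iff W^mR>1\iff m<K(W).\tag{1}$$

Write $s_1\ge s_2\ge\cdots$ for singular values.

**Definition 1.** A head of size $d$ *can keep $m$ dimensions* if some infinite sequence, drawn from a finite set of admissible transitions, satisfies $s_m(A_1\cdots A_T)\not\to0$. A subspace $U\subseteq\mathbb R^d$ is *programmable* if each linear map $U\to U$ is, for all sufficiently large $N$, the restriction of a product of exactly $N$ uniform transitions.

A programmable subspace can be kept by applying its identity map repeatedly.

**Definition 2.** A model *tracks a finite automaton in real time* if the following holds for some period $b$ and margin $\delta>0$. On every input
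$$\#\,(g_1,1)\,(g_2,2)\cdots(g_t,\,t\bmod b),\qquad t\ge1,$$
the logit of the automaton's state after $g_1\cdots g_t$ exceeds all other logits by at least $\delta$. A group $G$ is treated as the automaton that multiplies its elements.

A model *tracks $G$ under a code* if there are a prompt and nonempty strings $\mathrm{code}(g)$ with this property: after the prompt followed by $\mathrm{code}(g_1)\cdots\mathrm{code}(g_t)$, $t\ge1$, the logit of $g_1\cdots g_t$ wins by a fixed margin.

In both cases, *bounded states* means that head states are uniformly bounded on these inputs.

Real-time tracking gives tracking under a code, by padding each element with $b-1$ identities. Some such structure in the input is needed. Each transition has spectral radius below 1, so on a run of one repeated token each layer in turn converges to a state independent of the past.

**Definition 3.** For a nontrivial finite group $G$, let $m(G)$ be the least $m$ such that every composition factor of $G$ is a quotient of a finite subgroup of $O(m)$.

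Thus $m(G)=1$ exactly for 2-groups, $m(G)\le2$ exactly for solvable groups, and $m(A_5)=m(S_5)=3$.

## 4 Method

**Refresh.** Take decay $0.9$, key $(1,-2)/\sqrt5$, and the limiting learning rate $a=(1,0)$. The transition is
$$(x_1,x_2)\mapsto(0.7x_1+0.4x_2,\ 0.9x_2),$$
with eigenvalues $0.7$ and $0.9$. Alternating it with its mirror image gives
$$(9,10)\mapsto(10.3,9)\mapsto(9.27,10.42).$$
Both channels have grown, although both lose a tenth to decay at each token.

**A Shared Budget.** At most one singular value of a transition exceeds $W$, and it is less than $WR$. So $m$-dimensional volume grows by less than $W^mR$ per token. To approach this rate, we store a geometric sequence and move its smallest entries to its top. The same move applies to the normal vector of a hyperplane, which lets a head keep all but one of its dimensions. Occasional rotations then spread the gain evenly. Appendix A gives the proofs.

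**From Heads to Networks.** If states are bounded, each composition factor of a tracked group must arise from a compact group acting on the surviving dimensions of a single head. Depth cannot pool the budgets of different heads. If states may grow, it can: a growing state multiplies a vanishing signal supplied through the receptance. Appendix B proves both statements.

## 5 Conclusions

The decay of RWKV-7 limits how many dimensions a head can keep, and above $W_1$ it places no limit on how long. This yields exact thresholds for state tracking. Among the groups in the experiments of Peng et al., $\mathbb Z_{60}$ and $A_4\times\mathbb Z_5$ have threshold $W_2$, and $A_5$ has threshold $W_3$. The effect is due to the vector-valued, time-varying learning rate. With a scalar or time-independent rate, memory fades for every $W<1$ (Appendix B.1).

### 5.1 Limitations

**Precision and Size.** The constructions use exact arithmetic and large lookup tables, and they do not correct noise.

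**Input Format.** The positive results assume correct position tags.

**Fixed Head Size.** Theorem 1 leaves the range $0.999K(W)\le m<K(W)$ undecided at a given head size.

### 5.2 Future Work

We do not know whether trained models use refresh. Measuring the singular values of long transition products on text would test this.

## A Transition Matrix Singular Values and Capacity

Put $\gamma=1-1/(2W)\in(0,1/2)$, so that $R^2=2/(1+\gamma)$.

**Theorem 1.** *Let $m\ge1$.*

1. *If a head of size $d$ can keep $m$ dimensions, then $m<d$ and $m<K(W)$.*
2. *If $m<K(W)$, then for all large $d$ there is a programmable subspace of dimension $m$.*
3. *For every $d\ge7$, there is one whenever $m<d$ and $m<0.999\,K(W)$.*

*Proof.*

1. The product $s_1\cdots s_m$ is the largest factor by which a matrix scales $m$-dimensional volume, so it is submultiplicative. By Lemma 1, on a finite set of admissible transitions it is at most some $\eta<W^mR$. Hence $s_m(A_1\cdots A_T)^m\le\eta^T$. By (1), this tends to zero if $m\ge K(W)$. For $m=d$, the determinant bound lets us take $\eta=W^d<1$.

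2. Set $\lambda=1/\gamma$. Since $1<W^{-m}<R<\lambda$, there are integers $1\le p<q$ with $W^{-m}<\lambda^{p/q}<R$. Then $\rho=\lambda^{1/q}$ satisfies (2) below, because $\gamma\lambda=1$. Apply Lemmas 3 and 5 with $d\ge m+q-1$.

3. Take $p=1$, $q=5$ and $\rho=R^{0.999}$, so that $W^m\rho>1$. Since $K(W)>1$, we have $W>W_1$, and so $g:=R^2$ lies in $(4/3,1.43)$. Here $\lambda=\rho^5=g^{2.4975}>2$, so $\lambda-\gamma>3/2$.

   The quantity $\gamma\lambda=(2-g)g^{1.4975}$ decreases on this interval, from less than $1.03$ to more than $0.97$. The term subtracted in (2) is therefore less than $0.0004(g-1)$. Concavity gives $g-\rho^2=g-g^{0.999}\ge0.001(g-1)$, so (2) holds. For $d\ge7$, the two ranges of $m$ in Lemma 3 cover all $m<d$. Apply Lemmas 3 and 5. ∎

### A.1 Lemmas for Theorem 1

**Lemma 1.** *An admissible $A$ with $\bar a=\max_i a_i$ satisfies*
$$s_1\le W\big(1-\bar a/(4W)\big)^{-1/2},\qquad s_2\le W,\qquad|\det A|\le W^d.$$

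*Proof.* Given $x$, let $z=x-2(x\hat\kappa^T)\hat\kappa$ and $h_i=a_i/2$. Then $\|z\|\le\|x\|$ and
$$(xA)_i=(w_i-h_i)x_i+h_iz_i.$$
Since $a_i<1<w_i+W$, we have $|w_i-h_i|\le W-h_i$. Cauchy–Schwarz and the identity $(W-h)^2+h(2W-h)=W^2$ give
$$(xA)_i^2\le W^2\Big(x_i^2+\frac{h_i}{2W-h_i}\,z_i^2\Big).$$
Summing over $i$, with $h_i\le\bar a/2$, proves the first bound.

On vectors orthogonal to $\hat\kappa$, the matrix $A$ agrees with $\mathrm{diag}(w)$. This proves the second bound. Finally,
$$\det A=\Big(1-\sum_ia_i\hat\kappa_i^2/w_i\Big)\prod_iw_i,$$
and the sum lies in $[0,2]$. ∎

**Lemma 2.** *Let $f,f'$ be unit vectors with disjoint supports. Let $\lambda>1$, $0<\sigma<\frac{1-\gamma}{\lambda-\gamma}$ and $\sigma'=\sqrt{1-\sigma^2}$. For every $\omega<W$ close enough to $W$, some uniform transition maps*
$$\sigma f+\sigma'f'\ \mapsto\ \omega(\lambda\sigma f+\sigma'f')$$
*and multiplies every vector orthogonal to $f$ and $f'$ by $W$.*

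*Proof.* Let $x=\sigma f+\sigma'f'$ and $\hat\kappa=(x-f)/\|x-f\|$. Since $\|x\|=\|f\|$, we have $(x\hat\kappa^T)\hat\kappa=(x-f)/2$. Let $a$ equal $\alpha$ on the support of $f$ and $\alpha'$ elsewhere. Then
$$xA=\Big(W\sigma+\frac{\alpha(1-\sigma)}2\Big)f+\Big(W-\frac{\alpha'}2\Big)\sigma'f'.$$
Choose $\alpha=2\sigma(\omega\lambda-W)/(1-\sigma)$ and $\alpha'=2(W-\omega)$. The hypothesis on $\sigma$ says that $2\sigma W(\lambda-1)<1-\sigma$. Hence both numbers lie in $(0,1)$ for $\omega$ close to $W$. The last claim holds because $\hat\kappa\in\mathrm{span}(f,f')$. ∎

**Lemma 3.** *Let $1\le p<q\le d$ be integers, and let $\rho>1$ and $\lambda=\rho^q$ satisfy*
$$W^{-2m}<\rho^{2p}<R^2-(R^2-1)\Big(\frac{\gamma\lambda-1}{\lambda-\gamma}\Big)^2.\tag{2}$$
*Suppose that $1\le m\le d-q+1$ or $q-1\le m\le d-1$. Then some product $P$ of uniform transitions preserves an $m$-dimensional subspace $U$ and has $|\det(P|_U)|>1$.*

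*Proof.* Let $x$ be the unit vector proportional to $(1,\rho,\dots,\rho^{q-1},0,\dots,0)$. Write $x=\sigma f+\sigma'f'$ with $\sigma,\sigma'>0$, where the unit vectors $f$ and $f'$ are supported on the first $p$ and the next $q-p$ coordinates. Then $\sigma^2=(\rho^{2p}-1)/(\lambda^2-1)$.

We have $R^2-1=\frac{1-\gamma}{1+\gamma}$ and $(\lambda-\gamma)^2-(\gamma\lambda-1)^2=(1-\gamma^2)(\lambda^2-1)$. So the right side of (2) equals
$$1+(\lambda^2-1)\Big(\frac{1-\gamma}{\lambda-\gamma}\Big)^2,$$
and $\sigma$ meets the hypothesis of Lemma 2. Multiplying the first $p$ entries of $x$ by $\rho^q$ continues the geometric sequence. Thus
$$\lambda\sigma f+\sigma'f'=\rho^p\,x\Pi,$$
where $\Pi$ is a cyclic shift of the first $q$ coordinates.

*Case $m\le d-q+1$.* Let $U$ be spanned by $x$ and $m-1$ of the last $d-q$ coordinate vectors. Lemma 2 gives a transition $A$ with $xA=\omega\rho^px\Pi$ that multiplies those coordinate vectors by $W$.

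*Case $m\ge q-1$.* Let $U$ be spanned by the hyperplane $x^\perp$ of $\mathbb R^q$ and $m-q+1$ of the last $d-q$ coordinate vectors. Then $U=\mathbb Rx^*\oplus U'$, where $x^*=-\sigma f'+\sigma'f$ and $U'$ is orthogonal to $f$ and $f'$. Apply Lemma 2 to the pair $(-f',f)$. The resulting $A$ multiplies $U'$ by $W$ and sends $x^*$ to $\omega(-\lambda\sigma f'+\sigma'f)$. This vector has length $\omega\rho^p$ and is orthogonal to $U'$. Both it and $U'$ are orthogonal to $x\Pi$.

In both cases, $A$ maps $U$ onto $U\Pi$ and scales its volume by $\omega\rho^pW^{m-1}$. By (2), this exceeds 1 for $\omega$ close to $W$. Since $\Pi^q=I$, the matrix
$$P=(A\Pi^{-1})^q=\prod_{j=0}^{q-1}\Pi^{-j}A\Pi^j$$
is a product of uniform transitions with the required properties. ∎

**Lemma 4.** *Let $U\subseteq\mathbb R^d$ have dimension $m$, and put $\tau=W^{m-1}(1-W)$. Every linear map $M:U\to U$ with $\|M\|<\tau^3$ is the restriction of a product of $3m$ uniform transitions.*

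*Proof.* First consider a symmetric map with orthonormal eigenvectors $f_i$ and eigenvalues $\mu_i\in(-\tau,\tau)$. It is the restriction of
$$\prod_{i=1}^m(WI-\alpha_if_i^Tf_i),\qquad\alpha_i=W-\mu_i/W^{m-1}\in(2W-1,1).$$
Each factor is a uniform transition.

An orthogonal map is a direct sum of plane rotations and signs, so it is a product of two symmetric orthogonal maps. By polar decomposition, $M$ is therefore a product of three symmetric maps. Rescale each to have norm $\|M\|^{1/3}<\tau$. ∎

**Lemma 5.** *Suppose that $\dim U=m<d$, and that a product $P$ of uniform transitions preserves $U$ with $|\det(P|_U)|>1$. Then $U$ is programmable.*

*Proof.* Fix $\beta=\tau^3/2$ and an orthonormal basis of $U$. Let $\Lambda$ be the matrix of an $m$-cycle, and let $P^n|_U=O\Sigma O'$ be a singular value decomposition. By Lemma 4, we can realize
$$(\beta O^{-1})\,P^n\,(\beta O'^{-1}\Lambda)=\beta^2\Sigma\Lambda$$
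on $U$. Its $m$th power is the scalar $\mu=\beta^{2m}|\det(P|_U)|^n$. Fix $n$ with $\mu>1$, and let $N_0$ be the length of the product realizing $\mu$.

A uniform transition with key orthogonal to $U$ acts on $U$ as the scalar $W$. Given $M$, write $N=3m+jN_0+i$ with $0\le i<N_0$. For large $N$, Lemma 4 realizes $M/(\mu^jW^i)$. Follow it by $j$ copies of $\mu$ and $i$ copies of $W$. ∎

## B Expressivity of RWKV-7 under a Decay Ceiling

The impossibility proofs view a model as a list of *registers* $Z_1,\dots,Z_J$. Each is updated affinely, with coefficients that depend only on the token and on earlier registers. Lemma 6 makes this precise.

### B.1 Warmup: Fading Memory

**Theorem 2.** *A model with ceiling $W\le W_1$ has bounded states on all inputs. There are $C$ and $\theta<1$ such that its logits on any two inputs with the same last $n$ tokens differ by at most $C\theta^n$. In particular, it tracks no nontrivial group under any code.*

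*Proof.* By Lemma 6 and (1), all transitions have norm at most $\eta_1<1$, and all additive terms are bounded. The registers are therefore bounded, and their updates are Lipschitz on the reachable set.

Let $\Delta_j(t)$ be the distance between the two values of register $j$ after $t$ common tokens. Then
$$\Delta_j(t+1)\le\eta_1\Delta_j(t)+C'\sum_{i<j}\Delta_i(t).$$
Induction on $j$ gives $\Delta_j(t)=O(\theta^t)$ for any $\theta\in(\eta_1,1)$. For the last claim, consider two inputs that differ only in their first group element. Their products always differ, while their logits approach each other. ∎

Suppose instead that each head has a scalar or time-independent learning rate. After a fixed diagonal change of basis, as in Theorem 1 of Peng et al., its transitions are symmetric with spectrum in $[u-1,W]$. They then have norm at most $W$, and the same proof gives fading memory for every $W<1$.

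### B.2 Main Result: The Threshold of Every Finite Group

**Theorem 3.** *For a nontrivial finite group $G$, the following are equivalent.*

1. *$W>W_{m(G)}$.*
2. *Some model with all decay factors equal to $W$ tracks $G$ in real time with bounded states.*
3. *Some model with ceiling $W$ tracks $G$ under a code with bounded states.*

*Proof.* Write $m=m(G)$. We saw in Section 3 that (2) implies (3). We first show that (1) implies (2).

**Construction overview.** Take a composition series $G=G_0\triangleright\cdots\triangleright G_L=1$, with factors $Q_j=G_{j-1}/G_j$. Choose representatives for the cosets of each $G_j$ in $G_{j-1}$, including the identity. Every element of $G$ is then uniquely a product $t_L\cdots t_1$ of representatives. Call the classes of the $t_j$ in $Q_j$ its *coordinates*.

To multiply on the right by $y_0\in G$, write successively
$$t_jy_{j-1}=y_jt_j',$$
with $y_j\in G_j$ and $t_j'$ a representative. The product is $t_L'\cdots t_1'$. Coordinate $j$ is thus multiplied by the class of $y_{j-1}$, which depends only on $y_0$ and the earlier coordinates. We use one layer per coordinate, above one buffer layer.

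By Theorem 1, there is a programmable subspace $U$ of dimension $m$. For each $j$, choose a finite group $H_j\subset O(U)$ mapping onto $Q_j$, and a unit vector $x_j\in U$ with trivial stabilizer in $H_j$. Choose $N$ so that every element of every $H_j$ is realized by $N$ uniform transitions, and fix these realizations. Take $b=2N$, and enlarge the head size as needed by padding keys with zeros.

**Head construction.** The buffer of Lemma 7 stores the last $2N$ tokens. At $\#$, head $j$ writes $e_1^Tx_j$, and afterwards its value vector is zero. Divide the rest of the input into blocks of length $N$.

We maintain the following invariant. At the start of a block, head $j$ holds $e_1^T(x_jh_j)$ with $h_j\in H_j$. The images of the $h_j$ are the coordinates of the product of all completed blocks except the latest.

Let $y_0$ be the product of the latest completed block, or the identity if there is none. During the current block, head $j$ applies the $N$ transitions realizing a fixed lift to $H_j$ of the class of $y_{j-1}$. This preserves the invariant. Each head takes only finitely many values.

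**Details: recovering the coordinates.** We claim that the token, the buffer and the current states of heads $1,\dots,j$ determine $h_1,\dots,h_j$. The token and buffer determine $y_0$ and the position in the block. Given $h_1,\dots,h_{j-1}$, we therefore know which transitions head $j$ applies in this block, and how many it has applied. That partial product is injective on $U$, because the full product is. So the current state determines $x_jh_j$, and hence $h_j$.

It follows that each head's transition is a function of the token and the heads below it. The running product is also a function of the token and all heads. It is the element given by the coordinates, times $y_0$, times the current partial block. Lemma 8 now supplies the model.

It remains to show that (3) implies (1). Assume (3), and suppose that $W\le W_m$. Choose a composition factor $Q=G'/G''$ with $m(Q)=m$.

**Locating a register.** Let $\xi$ range over nonempty concatenations of codewords of elements of $G'$, and let $[\xi]\in Q$ be the class of the product. Let $X$ be the closure of the set of configurations reached by the prompt followed by some $\xi$. Then $X$ is compact, and each $\xi$ acts continuously on it, written $x\mapsto x\xi$.

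Because of the margin, the winning logit is locally constant on $X$. Its class defines a continuous map $\ell:X\to Q$ with $\ell(x\xi)=\ell(x)[\xi]$.

An initial segment $z=(Z_1,\dots,Z_j)$ of a point of $X$ evolves independently of later registers. Call it *blind* if, for each $g\in Q$, there are words $\xi_n$ with $[\xi_n]=g$ and $z\xi_n\to z$. The empty segment is blind. No full configuration is blind, since $\ell$ is continuous.

Fix a blind $z$ of maximal length. Let $F$ be the compact set of values $Z$ of the next register for which $(z,Z)$ begins a point of $X$. Started at $z$, a word acts on this register by an affine map
$$\phi_\xi(Z)=ZP_\xi+B_\xi.$$
By Lemma 6 and (1),
$$\text{every }P_\xi\text{ scales }m\text{-dimensional volume by at most }\eta_m<1.\tag{3}$$

**A compact group.** The maps $\phi_\xi$ are uniformly bounded on $F$. Their restrictions to the affine hull of $F$ thus form a bounded set in a finite-dimensional space, and we work with these restrictions. Let $\mathcal C$ be the closure of the set of triples $(z\xi,\phi_\xi,[\xi])$, and put
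$$\Gamma=\{(\phi,g):(z,\phi,g)\in\mathcal C\}.$$
This set is compact. It projects onto $Q$ because $z$ is blind. Each of its maps sends $F$ into $F$ because $X$ is closed.

The set $\Gamma$ is also closed under composition. If words $\xi_n$ approach $(z,\phi,g)$, then by continuity the words $\xi_n\xi'$ approach $(z\xi',\phi_{\xi'}\circ\phi,g[\xi'])$. Now let $\xi'$ approach a second element of $\Gamma$.

Every nonempty compact semigroup contains an idempotent. Choose an idempotent $e=(\phi_0,1)$ of $\Gamma$ whose image $Y$ has least dimension, and put $H=e\Gamma e$. An idempotent $(\phi,1)\in H$ has image inside $Y$, and hence equal to $Y$. So $\phi$ fixes $Y$ pointwise, and $\phi=\phi\circ\phi_0=\phi_0$. Thus $e$ is the only idempotent of $H$.

For each $h\in H$, the compact semigroup $hH$ must then contain $e$. Therefore $H$ is a compact group. It maps onto $Q$ and acts affinely on $Y$.

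The kernel of this action consists of pairs $(\phi_0,g)$, and the $g$ that occur form a normal subgroup of $Q$. If this subgroup were $Q$, then $(z,Z)$ would be blind for any $Z\in\phi_0(F)$, contradicting maximality. Since $Q$ is simple, the action is faithful.

**Counting dimensions.** Let $V$ be the span of the rows of all differences $Z-Z'$ with $Z,Z'\in Y$. If words $\xi_n$ approach $(\phi,g)\in H$, then
$$(Z-Z')P_{\xi_n}\to\phi(Z)-\phi(Z').$$
So $P_{\xi_n}$ converges on $V$ to a linear map $V\to V$ determined by $\phi$. This defines a continuous homomorphism $H\to GL(V)$. Its kernel acts on $Y$ by translations, and is trivial because $H$ is compact and acts faithfully.

For words approaching $e$, the matrices $P_{\xi_n}$ converge to the identity on $V$. By (3), $\dim V<m$. Hence $H$ is isomorphic to a closed subgroup of $O(m-1)$.

Every compact Lie group has a finite subgroup meeting all of its connected components (Lee, 1968; Hofmann and Morris, 2013, Chapter 6). The continuous map $H\to Q$ is constant on components. So $Q$ is a quotient of a finite subgroup of $O(m-1)$, which contradicts $m(Q)=m$. ∎

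### B.3 Removing the Bound on the State

**Theorem 4.** *If $W>W_1$, every finite automaton is tracked in real time by a model with all decay factors equal to $W$.*

*Proof.* **Construction overview.** We first compute the answer with exponentially small amplitude. Further layers then multiply it by exponentially growing states.

**A vanishing answer.** Let the automaton have $n$ states. Every word acts by a 0–1 matrix $M$ of norm at most $\sqrt n$. By Lemma 4, there is $\beta\in(0,1)$ such that every $\beta M$ is realized on $\mathbb R^n$ by $N=3n$ uniform transitions. Take $b$ to be a common multiple of $2N$ and the integer $q$ chosen below.

The first layer is the buffer, whose contents Lemma 8 presents in one-hot form. The second layer has $n$ heads with identical states. At $\#$, each writes the one-hot initial automaton state into its first row. During a block, each applies $\beta M$, where $M$ is the matrix of the previous block (the identity during the first block).

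Let $P'$ be the product of the transitions remaining in the current block, and let $M'$ be the matrix of the current partial block. Head $i$ uses the receptance given by
$$r^T=P'M'(2e_i-\mathbf 1)^T.$$
At position $t\ge1$, its readout is $ye_1$ with $|y|=\beta^{\lceil t/N\rceil}\ge\beta^t$. Moreover, $y>0$ exactly when the automaton is in state $i$.

**A growing state.** Apply the first case of Lemma 3 with $m=1$ and $\lambda=1/\gamma$. We can make $\omega\rho^p$ arbitrarily close to $WR$, so arrange that $\omega\rho^p>\max(1,W\sqrt R)$. The resulting product $P$ of $q$ transitions satisfies $xP=\mu x$, where $\mu=(\omega\rho^p)^q>1$. Every partial product sends $x$ to a vector with positive first coordinate.

This growth survives small perturbations. By Lemma 1, $P$ scales areas by at most $(W^2R)^q<\mu^2$. So $\mu$ is a simple eigenvalue, and all other eigenvalues have smaller modulus. Choose an invariant complement $E$ to $x$, with a norm in which $\|P|_E\|<\mu$. For $\delta'>0$, consider the cone
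$$\{\alpha x+x':\alpha>0,\ x'\in E,\ \|x'\|\le\delta'\alpha\}.$$
Every matrix close enough to $P$ preserves this cone and multiplies $\alpha$ by at least $(1+\mu)/2$. Take $\delta'$ small, and put $\nu=((1+\mu)/2)^{1/q}>1$. Starting from $x$, every sequence of transitions sufficiently close to the periodic one then gives a first coordinate at least a positive constant times $\nu^t$.

**Amplification.** Add $L$ layers, where $\nu^L\beta\ge1$. Each has $n$ heads, which write $e_1^Tx$ at $\#$ and then run the periodic sequence. Switch off all MLPs after the first layer, and keep the other conventions of Lemma 8.

From the second layer on, a head with readout $ye_1$ writes the signal
$$\varepsilon_0\,y/\sqrt{Cy^2+\epsilon},\qquad C=(d-1)/d^2,$$
into a fresh residual coordinate. This is a multiple of its normalized output, and $\varepsilon_0>0$ is a weight that we choose. The corresponding head in the next layer uses the normalized signal, times $e_1$, as its receptance.

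All signals are $O(\varepsilon_0)$. They affect the keys, values and learning-rate logits read from the one-hot code only through the denominator of layer normalization. This multiplies them by a factor that tends uniformly to 1 as $\varepsilon_0\to0$. The factor leaves $\hat\kappa$ and zero values unchanged, rescales the initial write, and perturbs $a$ slightly. For small $\varepsilon_0$, the growth estimate therefore applies.

Successive readouts $y$ and $y'$ have the same sign, and $|y'|$ is at least a positive constant times $\nu^t\min(1,|y|)$. After $L$ layers, the signals are bounded away from zero, and only that of the correct state is positive. Use them as logits. ∎

### B.4 Lemmas for Theorems 2–4

**Lemma 6.** *The configuration of a model with ceiling $W$ can be listed as registers $Z_1,\dots,Z_J$, the last holding the logits, with the following properties.*

- *Each token acts by $Z_j\leftarrow Z_jA_j+B_j$, where $A_j$ and $B_j$ are locally Lipschitz functions of the old values of $Z_1,\dots,Z_{j-1}$.*
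- *On the closure of the reachable configurations, the $B_j$ are bounded.*
- *For each $m$, there is $\eta_m<W^mR$ such that every $A_j$ on this closure scales $m$-dimensional volume by at most $\eta_m$.*

*Proof.* For each layer in turn, list the token-shift buffer of time mixing, the head states, and the token-shift buffer of the MLP. Put the logits last. Buffers and logits are overwritten, so they have $A_j=0$. Every operation is locally Lipschitz, since each $\epsilon$ is positive.

Buffers, logits and head parameters are computed from normalized vectors, which are bounded. Hence the $B_j$ are bounded, and all learning rates are at most some $\bar a<1$. Lemma 1 gives $\eta_m=W^m(1-\bar a/(4W))^{-1/2}$. These bounds pass to the closure by continuity. ∎

**Lemma 7.** *On inputs tagged with period $b$, a head with uniform transitions can store the last $b$ tokens using finitely many states.*

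*Proof.* Write nothing at $\#$. At the token $(g,i)$, take $\hat\kappa=\tilde k=e_i$, $a=W\mathbf 1$ and $v=e_g$. The transition is $W(I-e_i^Te_i)$. So column $i$ is replaced by $e_g^T$, and the other columns are multiplied by $W$. Every column is replaced after $b$ steps. ∎

**Lemma 8.** *Consider heads $1,\dots,L$ with uniform transitions and $\tilde k=\hat\kappa$, run on a given set of inputs. Let $\zeta_j$ consist of the current token and the updated states of heads $1,\dots,j$. Suppose that $\zeta_L$ takes finitely many values, and that the parameters $(\hat\kappa,a,v)$ of head $j$ are functions of $\zeta_{j-1}$.*

*Then an $L$-layer model with constant decay $W$ runs these heads. Its final residual vector is a function of $\zeta_L$ and contains a one-hot code of it. Its logits can be any function of $\zeta_L$.*

*Proof.* Set the token shifts and the bonus to zero. Make the output gate $\mathbf 1$, the decay $W$, and the two keys equal. Use a different head slot in each layer, so that a constant value-residual gate merely rescales $v$. Give unused heads zero keys.

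Leave residual coordinate 0, and one value channel of each head, equal to zero. Subtracting that coordinate after normalization returns $x/\sqrt{\mathrm{Var}(x)+\epsilon}$, which is an injective function of $x$.

We argue by induction on layers. Embed tokens as one-hot vectors. They all have the same mean and variance, so the affine parameters of the initial normalization can restore them.

Suppose the residual vector is a function of $\zeta_{j-1}$ and contains its one-hot code. After normalization, each code entry is multiplied by a known positive number. Linear maps can therefore produce any prescribed keys, values, receptances and learning-rate logits. Choose a receptance $r$ for which $rS^T$ distinguishes the finitely many states $S$ of head $j$. This excludes only finitely many proper subspaces. Write the head output to fresh coordinates, so that the residual vector now determines $\zeta_j$.

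In the normalization before the MLP, give coordinate 0 weight zero and bias one. This loses no information, since normalized coordinates sum to zero, and it gives the MLP a constant input. Choose a linear functional taking distinct values $c_1<\dots<c_n$ on the possible MLP inputs, and take $c_0<c_1$. The matrix with entries $\mathrm{ReLU}(c_l-c_{i-1})^2$ is triangular and invertible. So the MLP can write a one-hot code of $\zeta_j$ to fresh coordinates.

This completes the induction, provided the width and low-rank dimensions are large enough. The output matrix reads the logits from the last one-hot code. ∎
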